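\documentclass[11pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Exact Coordination using Implicit Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One controller maps an i.i.d.\ source $X$ to actions $A$, and a second controller, which does not see the source, maps these to actions $B$. All alphabets are finite. Cuff and Zhao showed that a target $p(x,a,b)$ can be approximated by empirical distributions if and only if $H(A)\ge I(X;A,B)$. We determine when it can be met with no error by one pair of time-invariant controllers with unbounded windows.

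If the inequality is strict and the source is not constant, deterministic controllers give the triple exactly the law $p$ at every time. Under strict inequality, a shared i.i.d.\ key of entropy $H(A,B|X)$ makes the whole process exactly i.i.d., and no smaller key will do for controllers without private randomness. If equality holds, then with an unlimited key either goal can be met if and only if $p(a,b|x)$ is a mixture of partitions, a condition decided by a linear program. We also show that Pearl's instrumental inequality is necessary for exactly i.i.d.\ output from a block code with a key, and sufficient when it is strict.
\end{abstract}

\section{Introduction}

When the only link between two controllers is the action of the first, that action has to be both appropriate and informative. Cuff and Zhao \cite{CZ} measured this conflict. With an i.i.d.\ source and block maps $A^n=f(X^n)$ and $B^n=g(A^n)$, the empirical distribution can be brought arbitrarily close to $p(x,a,b)$ if and only if
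\begin{equation}\label{eq:cz}
H(A)\ge I(X;A,B).
\end{equation}
Their theorem uses a new code for each tolerance, controls only frequencies, and allows forbidden triples to occur occasionally. Here we set the tolerance to zero.

\subsection{A Game on a Cycle}

In each round, nature picks a uniform vertex of a cycle of length $k\ge3$. Alice sees all the vertices, Bob sees all of Alice's actions, and they share a random key. Bob must name an edge containing the current vertex. To a referee without the key, his choices between the two correct edges must be fair coin tosses. Alice's actions must be i.i.d.\ with a prescribed law $q$, independent of the vertices and edges.

Condition \eqref{eq:cz} reads $H(q)\ge\log(k/2)$. Our results show that time-invariant strategies can play perfectly whenever this inequality is strict. At equality, they can play perfectly if and only if $k$ is even. Block codes do not suffice in general. For $k=3$ and $q=(\frac14,\frac34)$ the inequality is strict, yet no block code of any length plays perfectly.

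\subsection{Earlier Work}

Coordination through actions goes back to Gossner, Hern\'andez and Neyman \cite{GHN}, and the empirical and strong criteria were formulated in \cite{CPC}. Le Treust \cite{LT} extended \eqref{eq:cz} to two-sided state information. The closest work is that of Cervia, Luzzi, Le Treust and Bloch \cite{CLLB}, who use shared and private randomness to make whole blocks nearly i.i.d.\ in total variation. Second-order rates for an explicit link are found in \cite{MCL}. In these results the error tends to zero, and the regions are closed sets. Exact simulation has been studied for explicit links \cite{CLMW,LE,YT}, where the message need not look like anything.

Zero-error stationary codes are familiar in ergodic theory, from the theorems of Sinai and Ornstein (see \cite{Shields}) and Kieffer's channel coding theorem \cite{Kieffer}. The new requirement here is that the two successive codes realize a prescribed joint law of source, intermediate signal and output. Theorem~\ref{thm:strict} treats strict inequality by the category method of Burton and Rothstein (see \cite{BKS}). Theorem~\ref{thm:equal} treats equality, where no rate can be spared, by an explicit recursion. To our knowledge both theorems are new.

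\section{Uses and Illustrations}

\subsection{Reversible Noise}

Suppose a signal must appear to have passed through a given memoryless channel $p(a|x)$, while the holder of a key can restore it perfectly. This is the target $B=X$. Corollary~\ref{cor:all} shows that stationary codes with an unlimited key can do it if and only if $H(A)\ge H(X)$, equality included.

\subsection{Simulating a Channel at Its Mutual Information}

If the target makes $A$ independent of $(X,B)$, the action is a message of rate $H(A)$ used to simulate $p(b|x)$. Stationary codes with a key simulate every channel exactly at each rate above $I(X;B)$. At rate $I(X;B)$ itself, with a uniform binary source, they can simulate an erasure channel. They cannot simulate a binary symmetric channel with crossover probability in $(0,\frac12)$.

\section{Cascade of Stationary Controllers}

\subsection{Problem Statement}

The alphabets $\mathcal X,\mathcal A,\mathcal B$ are finite and logarithms are natural. We write $U=(A,B)$. The target is $p(x,u)=p_0(x)p(u|x)$ with $p_0>0$, and single-letter quantities refer to it unless stated otherwise. Bold letters denote processes indexed by $\mathbb Z$, and $T$ is the shift.

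The source $\bX$ is i.i.d.\ with law $p_0$. The \emph{key} $\bW$ is an i.i.d.\ process on a standard Borel alphabet, independent of $\bX$. A constant $\bW$ means that there is no key. A \emph{stationary cascade} is a pair of measurable functions acting by
\[
A_i=f\big(T^i(\bX,\bW)\big),\qquad B_i=g\big(T^i(\bA,\bW)\big).
\]

The cascade \emph{attains} $p$ if $(X_0,U_0)\sim p$. In that case, almost surely, the empirical distribution converges to $p$ (by the ergodic theorem) and no triple outside the support of $p$ ever occurs. The cascade \emph{synthesizes} $p$ if the pairs $(X_i,U_i)$ are i.i.d.\ with law $p$.

\subsection{Mixtures of Partitions}

We call $p$ a \emph{mixture of partitions} if it can be realized with a finite-valued variable $V$ and a function $\phi$ such that
\begin{equation}\label{eq:part}
V\perp X,\qquad U=\phi(X,V),\qquad X-U-V.
\end{equation}
This is a functional representation with no excess functional information, in the language of Li and El Gamal \cite{LE}.

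To explain the name, let $E_u=\{x:p(u|x)>0\}$. Given $(U,V)=(u,v)$, the law of $X$ is $p_0$ conditioned on the cell $\{x:\phi(x,v)=u\}$. The Markov condition therefore says that this cell is either empty or equal to $E_u$. So each $v$ partitions $\mathcal X$ into sets $E_u$, and \eqref{eq:part} asks that $p(u|x)$ lie in the convex hull of the finitely many maps of this kind. This is a linear program. In the cycle game the partitions are perfect matchings. When $B=X$ the Markov condition is automatic.

\subsection{Tools}

We use four standard facts.

\emph{Entropy rates} \cite{Down}. For jointly stationary processes with $\bY,\bZ$ finite-valued, let $h(\bY|\bW)=H(Y_0|Y_{<0},\bW)$. Then
\[
h(\bY,\bZ|\bW)=h(\bY|\bW)+h(\bZ|\bY,\bW).
\]
If $\bW$ is also finite-valued, then $h(\bY|\bW)=\inf_m\frac1mH(Y^m|W^m)$, and this is an affine, upper semicontinuous function of the stationary law.

\emph{Soft covering} \cite[Sec.~VII]{Cuff}. Fix a law $q(x,w,u)$ on finite alphabets and $r>I_q(X;U|W)$. For each $w^n$, draw $\lceil e^{nr}\rceil$ independent words from $\prod q(u_i|w_i)$. Let $W^n$ be i.i.d., choose one of its words uniformly, and generate $X^n$ through $q(x|u,w)$. The expected total variation distance of the law of $(X^n,W^n)$, given the codebooks, from the i.i.d.\ law tends to zero.

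\emph{Strong Rokhlin lemma} \cite{Shields}. For a nonconstant finite-valued i.i.d.\ process $\bY$, an integer $M$ and $\epsilon>0$, there is an event $E$, determined by $\bY$ and independent of $(Y_0,\dots,Y_{M-1})$, such that $E,TE,\dots,T^{M-1}E$ are disjoint and have total probability at least $1-\epsilon$. We call the $M$ times starting at an occurrence of $E$ a \emph{column}.

\emph{Marton's inequality} \cite{Marton}. A law $P$ and a product law $Q$ on $t$ letters can be coupled so that the expected fraction of differing letters is at most $\sqrt{D(P\|Q)/(2t)}$.

\section{Strict Inequality}

\begin{theorem}\label{thm:strict}
Suppose that $H(A)>I(X;A,B)$.

(a) If $H(X)>0$, a stationary cascade with no key attains $p$.

(b) Given a key on a finite alphabet, some stationary cascade synthesizes $p$ if and only if
\[
H(W)\ge H(A,B|X).
\]
\end{theorem}

Part (a) uses no randomness beyond the source, as in \cite{CZ}. Truncating its two functions to finite windows recovers the approximate coordination proved there.

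\subsection{Achievability}

We start from the codebook of pairs used in \cite{CZ}, with two additions. It must tolerate errors in the actions, and it must pass the entropy of the key on to them.

\begin{lemma}\label{lem:block}
Let $(X,W,U)$ have a law $q$ on finite alphabets under which $X\perp W$ and $H(A|W)>I(X;U|W)$. There are $\eta>0$ and deterministic maps $U^n=F_n(X^n,W^n)$ with the following properties for i.i.d.\ inputs, single-letter entropies being computed under $q$.
\begin{enumerate}
\item Every $(X_i,W_i,U_i)$ lies in the support of $q$, and the empirical distribution tends to $q$ in probability.
\item With probability tending to one, a fixed decoder returns $B^n$ from $W^n$ and any sequence within Hamming distance $\eta n$ of $A^n$.
\item If $H(W)\ge H(U|X)$, then $H(U^n|X^n)\ge nH(U|X)-o(n)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose $r$ and $\delta>0$ with
\[
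I(X;U|W)<r<H(A|W)-2\delta.
\]
Choose $\eta$ so that Hamming balls of radius $2\eta n$ in $\mathcal A^n$ have at most $e^{n\delta}$ points. Draw codebooks as in soft covering, independently for different $w^n$. Independently for each $(x^n,w^n)$, let $F_n(x^n,w^n)$ be a word of the codebook of $w^n$, selected with probability proportional to $\prod q(x_i|u_i,w_i)$. If all these weights vanish, use any $u^n$ allowed by the support of $q$.

By soft covering, the joint law of the codebooks, inputs and selected index is within $o(1)$ of the law in which the index is uniform and $X^n$ is generated from the selected word. Under the latter law the triples are i.i.d.\ $q$, and the other words are independent of them given $W^n$. This gives 1).

Call $a^n$ \emph{light} if $q(a^n|w^n)\le e^{-n(H(A|W)-\delta)}$. The decoder looks for a word whose $a$-part is light and within $\eta n$ of its input. The sequence $A^n$ is light with probability tending to one. Another word has a light $a$-part within $2\eta n$ of it with probability at most $e^{n(r+2\delta-H(A|W))}+o(1)$. This gives 2).

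For 3), let $P_F(u^n|x^n)$ be the channel induced by a realization of $F_n$, and let $\bar P=\E P_F$. The tables $F_n(\cdot,w^n)$ are independent, so
\begin{multline*}
\E\big[P_F(U^n|X^n)\,\big|\,X^n,W^n,U^n\big]\\
\le q(W^n)+\bar P(U^n|X^n).
\end{multline*}
Fix $\beta<H(U|X)$. With probability tending to one, both terms on the right are at most $e^{-n\beta}$. For the first, this follows from $H(W)>\beta$. For the second, each $x^n$ has at most $e^{n\beta}$ exceptional $u^n$. These have vanishing probability under the i.i.d.\ law, and hence under the averaged law. By Markov's inequality, $-\frac1n\log P_F(U^n|X^n)\ge H(U|X)-o(1)$ with probability tending to one.

Fix a realization for which all three failure probabilities tend to zero. Taking the expectation of $-\log P_F\ge0$ gives 3).
\end{IEEEproof}

We prove (a) and (b) together. In case (a) the key is constant. In case (b) we assume $H(W)\ge H(U|X)$. The hypothesis of the theorem is equivalent to $H(A|X)>I(X;B|A)$. So $H(A|X)>0$, and the key in case (b) is not constant.

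Call a stationary law $\mu$ of $(\bX,\bW,\bU)$ \emph{admissible} if $(\bX,\bW)$ has the prescribed law. We do not require ergodicity. Define its slack and its error by
\begin{align*}
\Delta(\mu)&=h(\bA|\bW)+h(\bX|\bU,\bW)-H(X),\\
e(\mu)&=\inf_f\mu\{A_0\ne f(\bX,\bW)\}\\
&\qquad+\inf_g\mu\{B_0\ne g(\bA,\bW)\}.
\end{align*}
The infima are unchanged if $f$ and $g$ depend on finitely many coordinates, so $e$ is upper semicontinuous in the weak topology. If $e(\mu)=0$, then $\mu$ is the law of a stationary cascade. The chain rule gives $h(\bX|\bU,\bW)\ge H(X)-h(\bU|\bW)$, and hence
\begin{equation}\label{eq:slack}
\Delta(\mu)\ge-h(\bB|\bA,\bW)\ge-H(B_0|\bA,\bW).
\end{equation}

Let $\mathcal M$ be the set of admissible laws with $\Delta\ge0$ under which $(X_0,U_0)\sim p$ in case (a), or $(\bX,\bU)$ is i.i.d.\ $p$ in case (b). It is compact, metrizable and convex. It contains the law $\nu$ under which $(\bX,\bU)$ is i.i.d.\ $p$ and independent of $\bW$, and $\Delta(\nu)=H(A)-I(X;U)>0$. We will find a point of $\mathcal M$ with $e=0$.

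\begin{lemma}\label{lem:approx}
Fix $\mu\in\mathcal M$ with $\Delta(\mu)>0$, and fix $m\ge1$. There are admissible laws $\mu_n$ such that, as $n\to\infty$:
\begin{enumerate}
\item For each $k$, the laws of $k$ consecutive letters under $\mu_n$ and $\mu$ are within $k/m+o(1)$ in total variation.
\item The law $p_n$ of $(X_0,U_0)$ vanishes off the support of $p$ and tends to $p$. In case (b), $(\bX,\bU)$ is exactly i.i.d.\ $p$.
\item $e(\mu_n)\to0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $q$ be the law of $m$ consecutive letters under $\mu$. Then
\[
H(A^m|W^m)-I(X^m;U^m|W^m)\ge m\Delta(\mu)>0,
\]
so Lemma~\ref{lem:block} gives a code on blocks of $mn$ letters.

\emph{Frames.} Since $H(A|X)>0$, there are maps $\phi_0,\phi_1:\mathcal X\to\mathcal A\times\mathcal B$ that respect the support of $p$ and give $A$ different laws. Take a prime $N>mn^2$. Form a \emph{frame} of length $N$ from as many code blocks as fit in its first $N-1$ positions. Use $\phi_0$ in the remaining positions other than the last. In the last, use whichever of $\phi_0,\phi_1$ gives $A_N$ a law different from that of $A_1$.

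Because $N$ is prime, the cyclic shifts of the list of laws of $A_1,\dots,A_N$ are all distinct. In a stream of independent frames, letter frequencies along the residue classes modulo $N$ therefore reveal the position within the frame. Choose $K\ge N$ so that the actions within distance $K$ reveal it with error probability at most $1/n$.

\emph{A stationary law.} Apply the Rokhlin lemma with $\epsilon=1/n$ and with $M\ge nK$ a multiple of $N$. Apply it to $\bX$ in case (a) and to $\bW$ in case (b). Fill each column with frames, and use $\phi_0$ outside the columns. This makes $\bU$ a stationary function of $(\bX,\bW)$ that respects the support of $p$.

Given that a column starts at a specified time, the inputs in it are i.i.d. With probability $1-o(1)$, time $0$ lies in a code block, at a uniform position. Property 1) of Lemma~\ref{lem:block} thus gives 1) and $p_n\to p$. In case (a), Controller 2 can locate the block from the actions and decode it, with error probability $o(1)$. This proves the lemma in case (a).

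\emph{Correction in case (b).} The indicator process of the column starts has entropy rate $o(1)$. Given that process and $(\bX,\bU)$, describe $\bW$ block by block, using the conditional law induced by the block code. The letters outside the blocks cost $o(1)$ per unit time. By property 3) of Lemma~\ref{lem:block},
\begin{align*}
h(\bW|\bX,\bU)&\le\tfrac1{mn}H(W^{mn}|X^{mn},U^{mn})+o(1)\\
&\le H(W)-H(U|X)+o(1),
\end{align*}
where the block entropy refers to the block code. As $\bU$ is a function of $(\bX,\bW)$, it follows that $h(\bU|\bX)\ge H(U|X)-o(1)$. Uniformly in $t$, we obtain
\begin{multline*}
\tfrac1t\,\E\,D\Big(P_{U^t|X^t}\,\Big\|\,\prod_i p(\cdot|X_i)\Big)\\
\le-h(\bU|\bX)-\E\log p(U_0|X_0)=o(1).
\end{multline*}

Apply Marton's inequality for each $x^t$, retaining the joint law of $(X^t,W^t,U^t)$. Average over shifts and take a weak limit point as $t\to\infty$. This yields a jointly stationary $\tilde{\bU}$ such that $(\bX,\tilde{\bU})$ is i.i.d.\ $p$ and $\delta_n=\Prob(\tilde U_0\ne U_0)\to0$. Let $\mu_n$ be the law of $(\bX,\bW,\tilde{\bU})$. Then 1) and 2) hold, and $(\bX,\bW)$ predicts $\tilde A_0$ with error at most $\delta_n$.

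Controller 2 reads the block boundaries from $\bW$. By stationarity, time $0$ lies in a block with more than $\eta n$ altered letters with probability at most $m\delta_n/\eta$. This tends to zero because $m$ and $\eta$ are fixed. Property 2) of Lemma~\ref{lem:block} now shows that $(\tilde{\bA},\bW)$ predicts $\tilde B_0$ with error $o(1)$.
\end{IEEEproof}

The laws $\mu_n$ may lie slightly outside $\mathcal M$. We bring them back by mixing. Fix $\gamma\in(0,1)$. Let $\nu_n$ make $(\bX,\bU)$ independent of $\bW$ and i.i.d.\ with law
\[
p+\frac{1-\gamma}{\gamma}(p-p_n).
\]
For large $n$ this is a probability distribution with marginal $p_0$, and it tends to $p$. Put $\mu_n'=(1-\gamma)\mu_n+\gamma\nu_n$. Under $\mu_n'$ we have $(X_0,U_0)\sim p$, and in case (b) the process $(\bX,\bU)$ is i.i.d.\ $p$.

By \eqref{eq:slack} and Fano's inequality, $\Delta(\mu_n)\ge-o(1)$. Since $\Delta$ is affine,
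\[
\Delta(\mu_n')\ge\gamma\Delta(\nu)-o(1)>0
\]
for large $n$. Thus $\mu'_n\in\mathcal M$, and $e(\mu_n')\le2\gamma+o(1)$. Taking $m$ large, $\gamma$ small and then $n$ large brings $\mu_n'$ arbitrarily close to $\mu$.

Laws with $\Delta>0$ are dense in $\mathcal M$, by mixing with $\nu$. So each open set $\{e<1/j\}$ is dense in $\mathcal M$. By Baire's theorem these sets have a common point, which is the law of the required cascade.

\subsection{Converse}

If a cascade synthesizes $p$, then $\bU$ is a function of $(\bX,\bW)$, so
\[
H(U|X)=h(\bU|\bX)\le h(\bW,\bU|\bX)=H(W).
\]
This completes the proof of Theorem~\ref{thm:strict}.

\section{Equality}

\begin{theorem}\label{thm:equal}
Suppose that $H(A)=I(X;A,B)$. The following are equivalent.

(i) A stationary cascade with some key attains $p$.

(ii) A stationary cascade with some key synthesizes $p$.

(iii) $p$ is a mixture of partitions.

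When they hold, $p$ can be synthesized with $A_i$ a function of $(X_j,W_j)_{j\le i}$ and $B_i$ a function of $(A_j,W_j)_{j\ge i}$.
\end{theorem}

Clearly (ii) implies (i).

\subsection{Achievability}

We show that (iii) implies (ii). The information still owed to Controller 2 is stored as a point on a circle. Controller 1 updates this point forward in time, and Controller 2 undoes the updates backward. The update draws on posterior matching \cite{SF} and bits-back coding \cite{TBB}, and its last-in, first-out character goes back to Meshalkin \cite{Mesh}.

There is no initial time at which to agree on the point, so each controller must recover it from its own observations. The next lemma shows that this is possible even though the maps do not contract on average. Related behavior for particular random interval maps is studied in \cite{HK}.

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $d$ and Lebesgue measure $|\cdot|$. A \emph{piecewise affine} map of $\mathbb T$ comes with a nonempty finite set of cuts, and is affine with positive slope on each open arc between consecutive cuts. It \emph{separates} two points if they do not lie in the same such arc.

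\begin{lemma}\label{lem:sync}
Let $(F_i)_{i\in\mathbb Z}$ be i.i.d.\ copies of a random piecewise affine map $F$ with these properties.
\begin{enumerate}
\item $F=G\circ R$, where $R$ is a uniform rotation independent of $G$. The number of cuts has finite mean, and the slopes lie in a fixed finite set.
\item The slope $s$ of $F$ at a given point satisfies $\E\log s=0$.
\item For all $\theta\ne\theta'$ there is $c>0$ such that, for all Borel $E\subset(0,c)$,
\[
\Prob\big(F\text{ separates }\theta,\theta';\ d(F\theta,F\theta')\in E\big)\ge c|E|.
\]
\end{enumerate}
Suppose that $(\Theta_i,F_i)$ is stationary, that $\Theta_{i+1}=F_i(\Theta_i)$, and that $(\Theta_{\le i},F_{<i})$ is independent of $F_{\ge i}$. Then $\Theta_0$ is almost surely a function of $F_{<0}$.
\end{lemma}

\begin{IEEEproof}
Let $(\Theta_i')$ be a conditionally independent copy of $(\Theta_i)$ given all the maps. The pair process is stationary. The conditional law of $\Theta_{\le i}$ given all the maps depends only on $F_{<i}$, so $(\Theta_{\le i},\Theta'_{\le i},F_{<i})$ is independent of $F_{\ge i}$. It suffices to show that $d_i=d(\Theta_i,\Theta'_i)$ vanishes almost surely. Suppose that it does not.

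Let $s_i$ be the slope of $F_i$ at $\Theta_i$, and let $r_i$ be the distance from $\Theta_i$ to the nearest cut. Because of the rotations, the pairs $(s_i,r_i)$ are i.i.d., and each is independent of $(\Theta_{\le i},\Theta'_{\le i},F_{<i})$. By 1), there is a constant $C$ with
\[
\Prob(r_i\le\epsilon\mid s_i)\le C\epsilon\quad\text{for all }\epsilon>0.
\]
Call step $i$ a \emph{break} if $d_i\ge r_i$. A step that separates the two points is a break. At a step that is not a break, $d_{i+1}\le s_id_i$. By 3) and our supposition, there is $c>0$ such that
\begin{equation}\label{eq:minor}
\Prob(\text{break at }0,\ d_1\in E)\ge c|E|,\quad E\subset(0,c).
\end{equation}

Put $P_0=1$, $P_j=s_1\cdots s_j$ and $S_t=\sum_{j=0}^tP_j$. There is no break at steps $1,\dots,t+1$ if $d_1P_j<r_{j+1}$ for all $j\le t$. Given step $0$ and all the slopes, this has probability at least $1-Cd_1S_t$. Let $D_t$ be the event that step $0$ is a break and steps $1,\dots,t+1$ are not. Since $S_t\ge1$, \eqref{eq:minor} gives
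\[
\Prob(D_t)\ge c\,\E\int_0^c(1-CzS_t)^+\,dz\ge c'\,\E\frac1{S_t},
\]
with $c'>0$ independent of $t$. When shifted to end at a common step, the events $D_t$ are disjoint. Hence
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\E\frac1{S_t}<\infty.
\end{equation}

Now consider the identity
\begin{equation}\label{eq:one}
1=\sum_{k=0}^t\E\frac{P_{t-k}}{S_t}.
\end{equation}
Keeping only the terms $j\ge t-k$ of $S_t$ bounds the $k$th summand by $\E[1/S_k]$. Keeping only the terms $j\le t-k$, and reversing the order of the slopes, bounds it by
\[
\E\bigg[\Big(\sum_{j=0}^{t-k}P_j^{-1}\Big)^{-1}\bigg].
\]
The walk $\log P_j$ has bounded steps of mean zero, so almost surely it does not tend to $+\infty$. Thus $\sum_jP_j^{-1}=\infty$, and each summand of \eqref{eq:one} tends to zero as $t\to\infty$. By \eqref{eq:sum} and dominated convergence, so does their sum. This is a contradiction.
\end{IEEEproof}

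Take $V$ and $\phi$ as in \eqref{eq:part}, and discard values of probability zero. We have
\begin{equation}\label{eq:balance}
\begin{aligned}
H(U|V)&=I(X;U|V)=I(X;U,V)\\
&=I(X;U)=H(A).
\end{aligned}
\end{equation}
Equivalently, $H(B|A,V)=I(A;V)$. If this number is zero, the key $W_i=V_i$ and memoryless controllers suffice. Assume that it is positive. Then:
\begin{itemize}
\item[(F)] For some $x,v,v'$, the $a$-components of $\phi(x,v)$ and $\phi(x,v')$ differ.
\item[(B)] For some $v,a$ and $b\ne b'$, both $(v,a,b)$ and $(v,a,b')$ have positive probability.
\end{itemize}

\emph{Arcs.} Partition $\mathbb T$ into half-open arcs $I_v$ of length $p(v)$. For each $a$, also partition $\mathbb T$ into half-open arcs $J_{v,a,b}$ of length $p(v,b|a)$.

\emph{The key.} A \emph{scrambler} is a random bijection of $\mathbb T$ made of three independent operations. The first and last are uniform rotations. The middle one picks $k\ge1$ with probability $2^{-k}$ and applies a uniform permutation to $k$ equal arcs. A scrambler preserves Lebesgue measure, and its inverse is again a scrambler. Since $k$ can be large, it sends any two distinct points into any two prescribed arcs with positive probability.

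One key letter $W$ consists of the following independent objects:
\begin{itemize}
\item a scrambler $\sigma$, and a scrambler $\tau_a$ for each $a$;
\item for each $y=(v,a,b)$ of positive probability, a bijection $L_y:I_v\to J_y$, which shifts $I_v$ cyclically by a uniform amount and then applies the increasing affine map onto $J_y$.
\end{itemize}

\emph{The recursion.} Given $\Theta_i$, $X_i$ and $W_i$, let $V_i$ be the index with $\sigma(\Theta_i)\in I_{V_i}$. Set
\begin{gather*}
U_i=\phi(X_i,V_i),\qquad Y_i=(V_i,U_i),\\
\Theta_{i+1}=\tau_{A_i}\big(L_{Y_i}(\sigma(\Theta_i))\big).
\end{gather*}
Write this as $\Theta_{i+1}=F_i(\Theta_i)$, where $F_i$ depends on $(X_i,W_i)$.

The step can be undone from $(A_i,W_i)$. The point $\tau_{A_i}^{-1}(\Theta_{i+1})$ lies in exactly one arc $J_{v,A_i,b}$. This identifies $V_i$ and $B_i$, and then $\Theta_i$. Write $\Theta_i=\hat F_i(\Theta_{i+1})$, where $\hat F_i$ depends on $(A_i,W_i)$.

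\emph{The stationary law.} Suppose $\Theta_i$ is uniform and independent of $(X_i,W_i)$, and condition on $W_i$. Then $Y_i$ has law $p(v,a,b)$. Given $Y_i=y$, the point $L_y(\sigma(\Theta_i))$ is uniform on $J_y$. Given only $A_i=a$, it is therefore uniform on $\mathbb T$. So
\begin{equation}\label{eq:indep}
\begin{gathered}
\Theta_{i+1},\,A_i,\,W_i\text{ are independent,}\\
\text{and }\Theta_{i+1}\text{ is uniform.}
\end{gathered}
\end{equation}

The recursion thus has a two-sided stationary solution in which $\Theta_i$ is uniform and $(X_j,W_j)_{j\ge i}$ is independent of $\Theta_{\le i}$ and the earlier inputs. Since $\sigma$ is fresh at each step, $V_i$ has law $p(v)$ and is independent of $X_i$ and of all earlier steps. Hence $(\bX,\bU)$ is exactly i.i.d.\ $p$.

Induction on \eqref{eq:indep} shows that the pairs $(A_i,W_i)$ are i.i.d., and that $\Theta_{i+1}$ is independent of $(A_j,W_j)_{j\le i}$. All later variables are functions of $\Theta_{i+1}$ and fresh inputs, so they too are jointly independent of these pairs. The independence hypothesis of Lemma~\ref{lem:sync} therefore holds for $(F_i)$, and for $(\hat F_i)$ with time reversed.

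\emph{Both controllers know the state.} We check conditions 1)--3) for both maps. Among their cuts we count the preimages of the endpoints of the arcs $I_v$ and $J_y$, respectively.

Each map begins with an independent uniform rotation. Its stages have finite mean numbers of cuts, and each point has boundedly many preimages under each stage. Its slopes are ratios of arc lengths. This gives 1).

At a given point, the slopes of $F_i$ and $\hat F_i$ are distributed as $s(Y)$ and $1/s(Y)$, where $Y\sim p(v,a,b)$ and
\[
s(v,a,b)=\frac{p(v,b|a)}{p(v)}=\frac{p(a,b|v)}{p(a)}.
\]
By \eqref{eq:balance}, $\E\log s(Y)=H(A)-H(U|V)=0$. This gives 2).

For 3), fix $\theta\ne\theta'$. For the forward map use (F). With positive probability, $X_i=x$, $\sigma(\theta)\in I_v$ and $\sigma(\theta')\in I_{v'}$. The two points are then separated and pass through different scramblers $\tau_a$, so their images are independent and uniform on $\mathbb T$.

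For the backward map use (B). With positive probability, $A_i=a$, the map $\tau_a^{-1}$ sends the points into $J_{v,a,b}$ and $J_{v,a,b'}$, and $\sigma$ is a pure rotation. The points are then separated. The independent cyclic shifts make their images independent and uniform on a rotated copy of $I_v$. In both directions, the distance between the images has a density bounded below near zero. This gives 3).

By Lemma~\ref{lem:sync}, $\Theta_i$ is a function of $(X_j,W_j)_{j<i}$, so $A_i$ is a function of $(X_j,W_j)_{j\le i}$. Likewise $\Theta_{i+1}$ is a function of $(A_j,W_j)_{j>i}$, so $B_i$ is a function of $(A_j,W_j)_{j\ge i}$. By stationarity the same functions serve at all times, and they form the required cascade.

\subsection{Converse}

We show that (i) implies (iii). In a cascade, $\bU$ is a function of $(\bX,\bW)$ and also of $(\bA,\bW)$. If the cascade attains $p$, then
\begin{align*}
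H(X)&=h(\bX,\bU|\bW)\\
&=h(\bA|\bW)+H(X_0|X_{<0},\bU,\bW)\\
&\le H(A)+H(X|U)\\
&=H(X).
\end{align*}
So $H(X_i|X_{<i},\bU,\bW)=H(X_i|U_i)$ for every $i$. It follows that, given $(\bU,\bW)$, the letters $X_i$ are independent with laws $p(\cdot|U_i)$. In particular,
\[
X_0-U_0-\big(\bW,(X_i)_{i\ne0}\big)
\]
is a Markov chain.

Let $V$ be the random map that sends $x$ to the value $U_0$ would take if $X_0$ were replaced by $x$. It is a finite-valued function of $(\bW,(X_i)_{i\ne0})$. Thus $V\perp X_0$, $U_0=V(X_0)$ and $X_0-U_0-V$, which is \eqref{eq:part}. This completes the proof of Theorem~\ref{thm:equal}.

The two theorems together give a full characterization.

\begin{corollary}\label{cor:all}
With an unlimited key, the targets that stationary cascades attain are the same as those they synthesize. They are the targets with $H(A)>I(X;A,B)$, together with the mixtures of partitions with $H(A)=I(X;A,B)$.
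\end{corollary}

{\em Remark:} Suppose that $p$ has full support and $|\mathcal X|,|\mathcal A|\ge2$. Every $E_u$ is then all of $\mathcal X$, so \eqref{eq:part} would force $I(X;U)=0<H(A)$. Such a target is therefore attainable, with or without a key, if and only if \eqref{eq:cz} is strict. Private i.i.d.\ randomness does not change this, since it can be included in the key.

\section{Further Extensions}

The unbounded windows cannot be avoided in general. Define
\[
\rho=\max_a\sum_b\max_x p(a,b|x).
\]
The condition $\rho\le1$ is Pearl's instrumental inequality \cite{Pearl}, and the necessity below is his argument applied to blocks. The sufficiency is an analogue of zero-error simulation over an explicit link \cite{CLMW}. A \emph{block code with a key} has the form $A^n=f(X^n,W)$, $B^n=g(A^n,W)$, with $W$ independent of $X^n$.

\begin{theorem}\label{thm:pearl}
If $\rho<1$, then for all large $n$ a block code with an unlimited key makes $(X^n,U^n)$ exactly i.i.d.\ $p$. If $\rho>1$, no block code with a key does so, and no stationary cascade synthesizes $p$ with Controller 2 reading a bounded window of $\bA$.
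\end{theorem}

\begin{IEEEproof}
Let $\rho<1$. Choose a channel $Q$ with $Q(b|a)\ge\max_xp(a,b|x)/\rho$. Draw $\Gamma(a^n)\sim Q^n(\cdot|a^n)$ independently for all $a^n$. If a set $E$ of pairs $(a^n,b^n)$ has $p^n(E|x^n)=z$, the graph of $\Gamma$ misses $E$ with probability at most $\exp(-\rho^{-n}z)$.

Condition $\Gamma$ on the event that its graph meets the support of $p^n(\cdot|x^n)$ for every $x^n$. This event fails with probability at most $\beta_n=|\mathcal X|^n\exp(-\rho^{-n})$. We claim that, for large $n$, the conditioned graph meets $E$ with probability at least $z$.

This is clear for $z\in\{0,1\}$. Otherwise $z\in[c^n,1-c^n]$, where $c\in(0,\frac12]$ is a lower bound on the positive values of $p(u|x)$. The function $1-\exp(-\rho^{-n}z)-z$ is concave. For large $n$ it is at least $c^n/2>\beta_n$ at both ends of this interval. The claim follows.

By the weighted form of Hall's theorem \cite{Strassen}, the claim is precisely the condition for coupling $U^n\sim p^n(\cdot|x^n)$ with $\Gamma$ so that $U^n$ lies in its graph. Let the key contain $\Gamma$ and an independent uniform seed. Controller 1 samples $U^n$ from this coupling given $(X^n,\Gamma)$, and Controller 2 outputs $\Gamma(A^n)$.

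Conversely, suppose the output is exactly i.i.d., and that $A^n=a^n$ and the key confine $B^n$ to a list of size at most $\ell$. Here $\ell=1$ for a block code of length $n$, and $\ell=|\mathcal A|^{2k}$ for a window of radius $k$ and any $n$. Since the key is independent of the source, $p^n(a^n,b^n|x^n)$ is at most the probability that $b^n$ is on the list of $a^n$. Maximizing over $x^n$, summing over $b^n$ and choosing $a^n$ gives $\rho^n\le\ell$. In both cases $\rho\le1$.
\end{IEEEproof}

The game on the triangle with $q=(\frac14,\frac34)$ has $\rho=\frac98$, which proves the claim made in the introduction.

Some cases remain open. The key used in Theorem~\ref{thm:equal} has infinite entropy in general, and we have not found the least key that suffices at equality. In particular, we do not know which mixtures of partitions with $H(A)=I(X;A,B)$ can be attained with no key. Theorem~\ref{thm:pearl} does not decide the case $\rho=1$.

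\begin{thebibliography}{99}
\small
\bibitem{CZ} P. Cuff and L. Zhao, ``Coordination using implicit communication,'' \emph{IEEE Inf. Theory Workshop}, 2011, arXiv:1108.3652.
\bibitem{GHN} O. Gossner, P. Hern\'andez and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol. 74, 2006.
\bibitem{CPC} P. Cuff, H. Permuter and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{LT} M. Le Treust, ``Empirical coordination with two-sided state information and correlated source and state,'' arXiv:1506.04812, 2015.
\bibitem{CLLB} G. Cervia, L. Luzzi, M. Le Treust and M. Bloch, ``Strong coordination of signals and actions over noisy channels with two-sided state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{MCL} O. Massicot, G. Cervia and M. Le Treust, ``Full characterization of empirical coordination in the finite-blocklength regime,'' arXiv:2612.30826, 2026.
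\bibitem{CLMW} T. Cubitt, D. Leung, W. Matthews and A. Winter, ``Zero-error channel capacity and simulation assisted by non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{YT} L. Yu and V. Y. F. Tan, ``Exact channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Shields} P. Shields, \emph{The Theory of Bernoulli Shifts}. Univ. of Chicago Press, 1973.
\bibitem{Kieffer} J. Kieffer, ``Zero-error stationary coding over stationary channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 56, 1981.
\bibitem{BKS} R. Burton, M. Keane and J. Serafin, ``Residuality of dynamical morphisms,'' \emph{Colloq. Math.}, vol. 84/85, 2000.
\bibitem{Down} T. Downarowicz, \emph{Entropy in Dynamical Systems}. Cambridge Univ. Press, 2011.
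\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{SF} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{TBB} J. Townsend, T. Bird and D. Barber, ``Practical lossless compression with latent variables using bits back coding,'' \emph{ICLR}, 2019.
\bibitem{Mesh} L. Meshalkin, ``A case of isomorphism of Bernoulli schemes,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 128, 1959.
\bibitem{HK} A. J. Homburg and C. Kalle, ``Iterated function systems of affine expanding and contracting maps on the unit interval,'' arXiv preprint, 2022.
\bibitem{Pearl} J. Pearl, ``On the testability of causal models with latent and instrumental variables,'' \emph{Uncertainty in Artificial Intelligence}, 1995.
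\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}

\end{document}
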